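# Self-Calibrating Biased Federated Learning and the Minimax Price of Weak Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over an uplink with unequal path losses, giving weak devices less weight lowers the aggregation noise but biases the model. Current designs choose the weights against a worst-case bound on this bias. The best weights depend on how the local gradients relate to one another, which the server cannot see in a superposed signal. We show that these weights can be learned over the air from scalar probes, whose number and energy do not depend on the model dimension. The resulting scheme competes with the best data-aware biased design, for strongly convex and for non-convex objectives. We then prove two converses that cover all interactive protocols, analog or digital. First, every protocol obeys a bias-variance trade-off on every gradient geometry. In high dimension, our scheme meets it within a constant factor on well-conditioned geometries in networks with a straggler. Second, we determine the minimax error, up to universal constants and an additive term of order 1/N for N devices, when an unknown bounded reweighting of the strong devices represents the population. The energy that weak devices need is then independent of the dimension, whereas under fixed weights it grows linearly with it.

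## I. Introduction

In FL [2], $N$ devices and a parameter server (PS) train a model by solving

$$
\min_{\mathbf w\in\mathbb R^d}F(\mathbf w)\triangleq f_0(\mathbf w)+\frac1N\sum_{m\in[N]}f_m(\mathbf w).\tag{P}
$$

Here $f_m$ is the private loss of device $m$, and $f_0$ is a public regularizer, possibly zero. Over-the-air (OTA) aggregation adds the local gradients in the channel [3], [4]. To give all devices equal weight, it must scale every signal down to the level of the weakest link.

Ul Abrar and Michelusi [1] made the weights a design variable. They assign device $m$ a participation level $p_m$ and bound the learning error by a variance term plus a multiple of $\sum_m(p_m-1/N)^2$. They then optimize this bound using the path losses.

Their bound charges for every departure from uniform weights. The actual bias is $\sum_m(p_m-1/N)\nabla f_m$, which can vanish for very non-uniform $\mathbf p$. For example, a weak device can hand its entire weight to a strong device with similar data. Finding such weights appears to require the very gradients that weak devices cannot upload.

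This leaves two questions. Can the best participation levels for the data at hand be found over the same uplink? And could some other use of the channel do substantially better? This paper addresses both.

### A. Related Works and Motivation

Power control for OTA aggregation has been optimized using channel gains [5], gradient moments [6], and convergence bounds [1]. The recent FedOAG method [7] removes participation bias under general fading, provided that every device uploads its full update with probability bounded away from zero. In these schemes, a device influences the model through its own $d$-dimensional transmission.

Representing one client by others is an established idea. The closest work is friend substitution [8]; see also gradient-based client selection [9]. Kuruzov *et al.* [10] learn aggregation weights for a latent common objective. These methods compute the weights from individual full updates received by the server. Our setting provides no such updates.

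Converse bounds for OTA optimization and estimation are known for a common objective or parameter with equal powers [11]–[13]. Uncoded transmission is optimal for certain Gaussian sensor networks [14]. These results do not treat unequal path losses together with arbitrary, unknown relations among the local objectives.

Several of our tools come from elsewhere. The weight update adapts exponentiated gradient [15], with a second-order correction in the spirit of [16], the quadratic factor of [17], and a proximal step [18]. Scalar feedback has been used to align transmitter phases [19]. In private query release, projection [20] and reweighting of public data [21] reduce the cost of added noise. There, the party doing the reweighting holds all the vectors involved, whereas here each vector stays on its device. The square-root term in our rate has the form familiar from convex aggregation [22].

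### B. Contributions and Organization

1. We give a scheme in which each device adjusts its own participation level from broadcast scalars. Its guarantee contains the *actual* bias and is minimized over participation vectors, at an additive price that does not involve $d$ (Theorems 1 and 2).
2. We show that every protocol has effective participation levels and pays a corresponding variance (Theorem 3). This yields instance-wise order-optimality on well-conditioned geometries (Corollary 1).
3. We determine the minimax error when the stronger half of the devices covers the population (Theorem 4). The result holds for every path-loss profile of the weaker half and has no logarithmic gap.

Sec. II describes the model and the scheme, and Sec. III gives the convergence bounds. Sec. IV establishes optimality, Sec. V works out an example, and Sec. VI concludes. Proofs are in the appendices.

### C. Notation

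We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{var}(\mathbf v)=\mathbb E\|\mathbf v-\mathbb E\mathbf v\|^2$. Information is measured in nats. The letter $C$ denotes a universal constant whose value may change between occurrences.

## II. System Model and Wireless FL

Training lasts $T$ rounds, indexed by $t=0,\dots,T-1$. In each channel use of round $t$, the PS receives $\sum_mh_{m,t}x_m+z$, with independent noise $z\sim\mathcal{CN}(0,N_0)$. The coefficients $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ are constant within a round and independent over devices and rounds. We order the devices so that $0<\Lambda_1\le\dots\le\Lambda_N$.

As in [1], the path losses are known, device $m$ knows its own $h_{m,t}$, and the downlink is noiseless. All parties share a random seed. In round $t$, the PS broadcasts a model $\mathbf w_t$ in a closed convex set $\mathcal W$. Device $m$ computes the full-batch gradient $\mathbf g_{m,t}=\nabla f_m(\mathbf w_t)$, and we write $\bar{\mathbf g}_t=\frac1N\sum_m\mathbf g_{m,t}$.

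**Assumption 1.** $\|\nabla f_m(\mathbf w)\|\le G$ for all $m\in[N]$ and $\mathbf w\in\mathcal W$.

In each round, a device has energy $E_p$ for its gradient and $E_c$ for calibration. We measure its strength by

$$
s_m^2\triangleq T\Lambda_mE_c/N_0,\tag{1}
$$

the received calibration energy over the whole training run, relative to the noise. This quantity is not divided by $d$.

### A. Over-the-air transmission

We recall the truncated channel inversion of [1]. A device with pre-scaler $\gamma$ sends $\gamma\mathbf g_{m,t}/h_{m,t}$ if $|h_{m,t}|^2\ge\gamma^2G^2/E_p$. This event has probability $\beta=\exp(-\gamma^2G^2/(\Lambda_mE_p))$. The PS divides by a post-scaler $\alpha$, so the participation level is $\gamma\beta/\alpha$. Its largest possible value is

$$
p_m^{\max}=\frac1\alpha\sqrt{\frac{\Lambda_mE_p}{2eG^2}}.\tag{2}
$$

For $0\le p\le p_m^{\max}$, let $\gamma_m(p)$ be the smallest pre-scaler giving level $p$, and let $\beta_m(p)$ be its transmission probability. We allow negative levels by setting $\gamma_m(-p)=-\gamma_m(p)$. A fixed vector $\mathbf p$ then has aggregation variance at most

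$$
\zeta(\mathbf p)\triangleq\underbrace{\sum_mv_m(p_m)}_{\text{transmission variance}}+\underbrace{\frac{dN_0}{\alpha^2}}_{\text{noise variance}},\qquad v_m(p)\triangleq G^2p^2\Big(\frac1{\beta_m(p)}-1\Big).
$$

**Lemma 1.** *The function $v_m$ is continuous, even, convex and nondecreasing in $|p|$, and $0\le v_m(p)\le G^2p^2$.*

### B. Over-the-air calibration

The calibration takes the following parameters:

- a number $k\in\{0,\dots,N-1\}$ of weakest devices that it makes no attempt to represent;
- a deep-fade threshold $\varepsilon\in(0,1/2]$;
- a weight $\omega\in(0,2]$ on the variance;
- bounds $Q\ge B\ge1$ on the participation levels.

Set $q_m=\mathbb 1\{m>k\}/N$ and $c_m=\min\{Q/N,\,p_m^{\max}\}$. The scheme competes with all designs in

$$
\mathcal P\triangleq\{\mathbf p\in\mathbb R^N:\ |p_m|\le c_m\ \ \forall m,\ \ \|\mathbf p\|_1\le B\}.
$$

For $Q=N$ and $B=1$, this set contains the participation vector of every OTA design of [1] with post-scaler $\alpha$.

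Let $\ell=\ln(2eQ)$. Choose a noise level $\sigma$ and a number $n$ of probes per round such that

$$
\sigma\ge\max_m\frac{c_m+q_m}{s_m},\qquad M\triangleq nT\ge\frac{9Q}{\sigma}\sqrt{\frac\ell\varepsilon}.\tag{3}
$$

The remaining constants are

$$
H=e^\varepsilon G,\qquad \tau^2=\frac{MH^2\sigma^2}{\varepsilon},\qquad \lambda=\frac{\sqrt{\ell\varepsilon}}{H^2\sigma M},\qquad \rho=\frac{\lambda H^2\tau^2}2.
$$

Device $m$ is *active* in round $t$ if $\chi_{m,t}\triangleq\mathbb 1\{|h_{m,t}|^2\ge\varepsilon\Lambda_m\}$ equals one. Put $\mathbf a_{m,t}=e^\varepsilon\chi_{m,t}\mathbf g_{m,t}$. This vector has norm at most $H$, and its mean given the past is $\mathbf g_{m,t}$.

Each device stores two numbers $p_{m,i}^+$ and $p_{m,i}^-$, both initialized to $\min\{c_m,1/(2N)\}$. Its current level is $p_{m,i}=p^+_{m,i}-p^-_{m,i}$. Round $t$ begins with the probes $i=nt,\dots,nt+n-1$, each of which has two steps.

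*Step 1: measure.* A fresh vector $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf I_d)$ is drawn from the shared seed. Device $m$ sends the single symbol

$$
\frac{\sqrt{N_0}}{\tau\,h_{m,t}}\,(p_{m,i}-q_m)\,\boldsymbol\xi_i^\top\mathbf a_{m,t}.
$$

The PS multiplies the real part of its observation by $\tau/\sqrt{N_0}$ and broadcasts the result:

$$
y_i=\boldsymbol\xi_i^\top\mathbf r_i+z_i,\qquad \mathbf r_i\triangleq\sum_m(p_{m,i}-q_m)\mathbf a_{m,t},\qquad z_i\sim\mathcal N(0,\tau^2/2).\tag{4}
$$

*Step 2: adjust.* Let $\mathsf D(p,p')=p\ln(p/p')-p+p'\ge0$. For each sign, device $m$ computes

$$
\theta_m^\pm=\mp\lambda\,y_i\,\boldsymbol\xi_i^\top\mathbf a_{m,t},\qquad \tilde p_m^\pm=p^\pm_{m,i}\Big(1+\theta_m^\pm+\tfrac12(\theta_m^\pm)^2\Big)>0,
$$

$$
p^\pm_{m,i+1}=\arg\min_{0\le p\le c_m}\Big\{\mathsf D(p,\tilde p^\pm_m)+\lambda\Big(\frac\omega2v_m(p)+\rho p\Big)\Big\}.\tag{5}
$$

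The vector $\mathbf r_i$ measures the current bias, and a device lowers its level when its own gradient points along it. No party ever estimates $\mathbf r_i$ itself. Only its $N$ inner products with the local gradients matter, which is why the dimension drops out.

The problem in (5) is scalar and convex. The penalty $\rho p$ replaces the usual normalization of multiplicative weights, which would require an exact sum over the network.

### C. Self-calibrating biased FL

Let $\bar p_{m,t}$ be the average of $p_{m,i}$ over the probes of round $t$, and let $\gamma=\gamma_m(\bar p_{m,t})$. After the probes, device $m$ sends $\gamma\mathbf g_{m,t}/h_{m,t}$ if

$$
|h_{m,t}|^2\ge\varepsilon\Lambda_m+\gamma^2G^2/E_p,
$$

and is silent otherwise. From the received vector $\mathbf y_t$, the PS forms $\hat{\mathbf g}_t=e^\varepsilon\mathrm{Re}(\mathbf y_t)/\alpha$ and takes the projected step

$$
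\mathbf w_{t+1}=\Pi_{\mathcal W}\big(\mathbf w_t-\eta_t(\nabla f_0(\mathbf w_t)+\hat{\mathbf g}_t)\big).\tag{6}
$$

Let $\mathcal G_t$ be the $\sigma$-field generated by the earlier rounds, the indicators $\{\chi_{m,t}\}_m$, and the pairs $(\boldsymbol\xi_i,z_i)$ of round $t$. Define

$$
\mathbf e_t=\sum_m\bar p_{m,t}\mathbf a_{m,t}-\bar{\mathbf g}_t,\qquad \zeta_t=e^{2\varepsilon}\zeta(\bar{\mathbf p}_t).
$$

**Lemma 2.** *Under Assumption 1, for every fading realization, a device spends at most $E_p$ per round on its gradient and at most $E_c$ in expectation on its probes. Moreover, $\mathbb E[\hat{\mathbf g}_t|\mathcal G_t]=\bar{\mathbf g}_t+\mathbf e_t$ and $\mathrm{var}(\hat{\mathbf g}_t|\mathcal G_t)\le\zeta_t$.*

Our benchmark is the best trade-off available to a designer who knows the gradient geometry along the trajectory:

$$
b^2(\mathbf p)\triangleq\frac1T\sum_t\mathbb E\Big\|\sum_m\Big(p_m-\frac1N\Big)\mathbf g_{m,t}\Big\|^2,\qquad \Psi(\omega)\triangleq\min_{\mathbf p\in\mathcal P}\big[b^2(\mathbf p)+\omega\zeta(\mathbf p)\big].
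$$

**Lemma 3 (Calibration).** *Under Assumption 1,*

$$
\frac1T\sum_t\mathbb E\big[\|\mathbf e_t\|^2+\omega\zeta_t\big]\le\Big(e^\varepsilon\sqrt{\Psi(\omega)}+8G\sqrt\Delta\Big)^2,
$$

*where*

$$
\Delta\triangleq\underbrace{\Big(\frac kN\Big)^2}_{\text{unrepresented devices}}+\underbrace{\frac{2\varepsilon BQ}N}_{\text{deep fades}}+\underbrace{B\sigma\sqrt{\frac\ell\varepsilon}}_{\text{probe noise}}.\tag{7}
$$

**Remark 1.** The choice $k=0$, $\sigma=(Q+1)/(Ns_1)$ is always admissible, and then $d$ appears in neither (3) nor (7). Any target value of $\Delta$ is therefore reached with a number of probes and a calibration energy that are independent of $d$. By comparison, the gradients occupy $Td$ channel uses.

## III. Convergence Analysis

**Assumption 2 (Both cases).** $F$ is $L$-smooth on $\mathbb R^d$ and bounded below by $F^{\inf}$.

**Assumption 3 (Strongly convex case).** $F$ is $\mu$-strongly convex, and its minimizer $\mathbf w^*$ lies in $\mathcal W$.

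**Theorem 1 (Strongly convex case).** *Under Assumptions 1–3, with $\eta_t=2/(\mu t+2L)$ and $\omega=2/T$,*

$$
\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\le\underbrace{\frac{4L(L-\mu)}{\mu^2T^2}\|\mathbf w_0-\mathbf w^*\|^2}_{\text{initialization error}}+\frac2{\mu^2}\Big(\underbrace{e^\varepsilon\sqrt{\Psi(2/T)}}_{\text{best trade-off}}+\underbrace{8G\sqrt\Delta}_{\text{calibration}}\Big)^2.
$$

**Theorem 2 (Non-convex case).** *Under Assumptions 1 and 2, with $\mathcal W=\mathbb R^d$, $\eta_t=\eta\in(0,1/L]$ and $\omega=\eta L$,*

$$
\frac1T\sum_t\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\underbrace{\frac{2(F(\mathbf w_0)-F^{\inf})}{\eta T}}_{\text{initialization error}}+\Big(\underbrace{e^\varepsilon\sqrt{\Psi(\eta L)}}_{\text{best trade-off}}+\underbrace{8G\sqrt\Delta}_{\text{calibration}}\Big)^2.
$$

To compare with [1], suppose that $\frac1N\sum_m\|\mathbf g_{m,t}-\bar{\mathbf g}_t\|^2\le\kappa^2$. For a probability vector $\mathbf p$, the Cauchy–Schwarz inequality gives

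$$
b^2(\mathbf p)\le N\kappa^2\sum_m(p_m-1/N)^2.
$$

Up to the calibration term, Theorem 2 therefore recovers the full-batch bias and variance terms of [1, Theorem 2] at their best $\mathbf p$ for the given $\alpha$, without knowledge of $\kappa$. The improvement can be arbitrarily large, because the left side can vanish while the right side is of order $\kappa^2$.

**Remark 2.** The bias $b^2(\mathbf p)$ is measured along the whole trajectory. Theorem 1 thus does not subsume [1, Theorem 1], which measures heterogeneity only at $\mathbf w^*$.

## IV. Optimality of the Calibrated Design

We now set $E_p=E_c=E$ and compare the scheme with every other use of the same energy.

A *protocol* may use any fixed finite number of channel uses per round. Each input of device $m$ is an arbitrary measurable function of $f_m$, all earlier channel outputs, and a variable $\Omega$. This variable contains shared randomness and all past and future fading coefficients. The PS computes its answer $\hat{\mathbf w}$ from $\Omega$ and the full output sequence $Y$. The only constraint is that, on every instance and given the fading, each device spends expected energy at most $2E$ per round.

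This class includes digital and coded schemes, schemes with memory or local training, and schemes with noncausal channel knowledge. By Lemma 2, it also includes ours.

The converses use *linear instances*, in which $f_0=\frac\mu2\|\mathbf w\|^2$, $f_m(\mathbf w)=\mathbf g_m^\top\mathbf w$ and $\mathcal W=\mathbb R^d$. Here $\mathbf w^*=-\bar{\mathbf g}/\mu$ and $\|\nabla F(\hat{\mathbf w})\|=\mu\|\hat{\mathbf w}-\mathbf w^*\|$. The converses therefore bound both error measures of Sec. III.

### A. Every protocol is a biased design

Fix vectors $\mathbf g_1^\circ,\dots,\mathbf g_N^\circ$. Their *geometry* is the random linear instance $\mathbf g_m=\mathbf U\mathbf g^\circ_m$, with $\mathbf U$ uniform on the orthogonal group. A protocol may be tailored to the geometry, so it may know every inner product $\mathbf g_m^\top\mathbf g_{m'}$.

For $\mathcal S\subseteq[N]$, let $s(\mathcal S)=\sum_{m\in\mathcal S}s_m$. Let $\delta_{\mathcal S}(\mathbf p)$ be the distance from $\sum_{m\in\mathcal S}p_m\mathbf g_m^\circ$ to the span of $\{\mathbf g^\circ_m:m\notin\mathcal S\}$.

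**Theorem 3 (Universal trade-off).** *Let $d>N$. For every geometry and every protocol, there is a vector $\mathbf p\in\mathbb R^N$ such that*

$$
\mu^2\,\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\underbrace{\Big\|\sum_m\Big(p_m-\frac1N\Big)\mathbf g^\circ_m\Big\|^2}_{\text{bias}}+\underbrace{\max_{\mathcal S\ne\emptyset}\frac{\delta_{\mathcal S}(\mathbf p)^2}{\exp\big(\frac{4s(\mathcal S)^2}{d-N}\big)-1}}_{\text{variance}}.
$$

The trade-off that [1] found in an upper bound is thus forced by the channel. It matches Theorem 1 when the gradients are far from linearly dependent.

**Corollary 1 (Instance optimality).** *Suppose that $\|\mathbf g_m^\circ\|\le G$ and that the Gram matrix of the $\mathbf g_m^\circ$ has smallest eigenvalue at least $\delta^2>0$. Let $d\ge2N$ and $T\ge N$, and suppose that the weakest device is a straggler, in the sense that $s_1^2\le d/8$.*

*If some protocol attains $\mu^2\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le R$ on this geometry, then the calibrated scheme attains, for every $\mathbf U$,*

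$$
\mu^2\,\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\le C\,\frac{G^2}{\delta^2}R+G^2\,O(d^{-1/3}).
$$

*The scheme uses no information about the geometry beyond $R$, $G$ and $\delta$. The constant in $O(\cdot)$ depends only on $N$, $G/\delta$ and $s_1^2/d$.*

### B. The minimax price of weak devices

Next, we show that the calibration term itself has the optimal form. Let $N$ be a multiple of four, and call the devices $m>N/2$ *strong*.

The class $\mathcal C(Q)$ consists of the instances with $\mathcal W=\mathbb R^d$ and $f_0=\frac\mu2\|\mathbf w\|^2$ whose losses are convex, $(L-\mu)$-smooth, and satisfy Assumption 1 and the following condition.

**Assumption 4 (Coverage).** There is a probability vector $\mathbf p$, supported on the strong devices, with $p_m\le Q/N$ and

$$
\Big\|\sum_m(p_m-1/N)\nabla f_m(\mathbf w)\Big\|^2\le G^2Q/N\quad\text{for all }\mathbf w.
$$

The vector $\mathbf p$ is unknown. For an example, suppose that the devices fall into unknown types with a common loss per type. Coverage holds if at least a fraction $1/Q$ of each type is strong. Data and path loss may otherwise depend on each other arbitrarily.

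Define the normalized minimax error

$$
\mathcal R^*\triangleq\frac{\mu^2}{G^2}\inf_{\text{protocols}}\ \sup_{\mathcal C(Q)}\ \mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2.
$$

**Theorem 4 (Minimax error).** *Let $17\le Q\le N\le d$ and $T\ge2\sqrt N\,L/\mu$. Suppose that $s_m^2\ge d$ for the strong devices, and let*

$$
\Delta^*\triangleq\min_{0\le k\le N/2}\Big[\Big(\frac kN\Big)^2+\frac{\sqrt{\ln Q}}{N\,s_{k+1}}\Big].\tag{8}
$$

1. *The calibrated scheme attains normalized error at most $C(\Delta^*+Q/N)$ on $\mathcal C(Q)$. It uses at most $\lceil18Q\ln Q/(T\Delta^*)\rceil$ probes per round.*
2. *If $\Delta^*\ge16Q/N$, then $\mathcal R^*\ge\Delta^*/256$.*

*Consequently, $\mathcal R^*+Q/N=\Theta(\Delta^*+Q/N)$, with universal constants.*

Weak devices enter (8) only through their total received energy. The formula contains neither the dimension nor the condition number.

An order-optimal protocol therefore gives the devices three roles. The strong devices carry the gradient. The devices $k<m\le N/2$ steer the weights of the strong ones. The $k$ weakest devices are not represented.

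**Remark 3.** Suppose that the strong devices have per-symbol signal-to-noise ratio at least one, that is, $s_m^2\ge Td$. For non-convex losses satisfying Assumptions 1, 2 and 4, the proof of part 1 can use Theorem 2 with $\eta=1/L$. This gives the stationarity bound $2L(F(\mathbf w_0)-F^{\inf})/T+CG^2(\Delta^*+Q/N)$. The converse in part 2 applies to this larger class as well.

## V. A Two-Tier Example

Under the conditions of Theorem 4, let $s_m=s$ on the weaker half. We ask how large $s^2$ must be to guarantee normalized error $\bar R$. We take $\bar R$ above a large multiple of $Q/N$ and below a small universal constant.

| Protocols | Instances | Required $s^2$ |
|---|---|---|
| All (attained by calibration) | $\mathcal C(Q)$ | $\Theta\big(\ln Q/(N^2\bar R^2)\big)$ |
| OTA with fixed levels | $\mathcal C(Q)$ | at least $d/(2N^2\bar R)$ |
| One transmitter per channel use | $\mathcal C(Q)$ | at least $\ln Q/(CN\bar R^{3/2})$ |
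| All | no coverage condition | at least $(d-N)N^{-2}\ln\frac1{4\bar R}$ |

*First row.* This is Theorem 4.

*Second row.* Run (6) on a linear instance from $\mathbf w_0=\mathbf 0$, with the fixed-level estimator of Sec. II-A and any deterministic step sizes. Then $-\mu\mathbf w_T=\sum_t\kappa_t\hat{\mathbf g}_t$ for deterministic $\kappa_t$. Put $\mathbf p'=(\sum_t\kappa_t)\mathbf p$. The real part of the receiver noise contributes

$$
\frac{dN_0}{2\alpha^2}\sum_t\kappa_t^2\ge eG^2d\max_m(p'_m/s_m)^2
$$

to $\mu^2\mathbb E\|\mathbf w_T-\mathbf w^*\|^2$, by (2) and the Cauchy–Schwarz inequality.

Now let half of the strong devices hold $\mathbf g$ and the others $-\mathbf g$, where $\|\mathbf g\|=G$. Let the weak devices either all hold $\mathbf g$ or all hold $-\mathbf g$. Both instances are covered, by levels $3/N$ and $1/N$. On one of them, the bias has norm at least $G|\frac12-\sum_{m\le N/2}p'_m|$. Hence $\bar R<1/16$ forces $p'_m\ge1/(2N)$ for some weak device, which gives the entry.

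*Third row.* Apply Lemmas 4 and 6 of Appendix B with $k=\lceil3N\sqrt{\bar R}\rceil$. This row includes time-division digital designs such as that of [1].

*Fourth row.* Give the weak devices a common vector of norm $G$, and give the strong devices zero. Apply Theorem 3 with $\mathcal S$ equal to the weaker half and minimize over $\mathbf p$. The result is $\bar R\ge\frac14\exp(-N^2s^2/(d-N))$.

Calibration thus reduces the energy that weak devices need by a factor of order at least $d\bar R/\ln Q$ relative to fixed levels. Relative to orthogonal access, the factor is of order at least $N\sqrt{\bar R}$. The last row shows that some coverage condition is necessary for a dimension-free result.

## VI. Conclusion

Participation levels can be learned over the air at a cost that does not grow with the model. The learned levels compete with the best data-aware biased design. Under coverage, they attain the minimax error over all protocols, up to constants and an additive $Q/N$.

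Some questions remain open. Theorem 4 does not locate the minimax error below the scale $Q/N$, and Corollary 1 loses a factor $G^2/\delta^2$ on ill-conditioned geometries. The scheme assumes full-batch gradients, exact local channel knowledge and a given post-scaler. Its constants have not been optimized, and it has not been evaluated experimentally.

## Appendix A

This appendix proves the theorems and the corollary. The lemmas they use are proved in Appendix B.

**Proof of Theorem 1.** Let $\mathcal E_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$. Since $\eta_t\le1/L$, the map $\mathbf w\mapsto\mathbf w-\eta_t\nabla F(\mathbf w)$ fixes $\mathbf w^*$ and is $(1-\eta_t\mu)$-Lipschitz. The projection is non-expansive, so Lemma 2 gives

$$
\mathbb E\big[\|\mathbf w_{t+1}-\mathbf w^*\|^2\,\big|\,\mathcal G_t\big]\le\big((1-\eta_t\mu)\|\mathbf w_t-\mathbf w^*\|+\eta_t\|\mathbf e_t\|\big)^2+\eta_t^2\zeta_t.
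$$

By convexity of the square,

$$
\mathcal E_{t+1}\le(1-\eta_t\mu)\mathcal E_t+\frac{\eta_t}\mu\mathbb E\|\mathbf e_t\|^2+\eta_t^2\,\mathbb E\zeta_t.
$$

Put $t_0=2L/\mu\ge2$ and $t'=t+t_0$, so that $\eta_t=2/(\mu t')$. Multiplying by $t'(t'-1)$ yields

$$
t'(t'-1)\mathcal E_{t+1}\le(t'-1)(t'-2)\mathcal E_t+\frac{2(t'-1)}{\mu^2}\mathbb E\|\mathbf e_t\|^2+\frac4{\mu^2}\mathbb E\zeta_t.
$$

Sum over $t$ and divide by $T'(T'-1)$, where $T'=T+t_0-1\ge T+1$. Since $t'\le T'$,

$$
\mathcal E_T\le\frac{t_0(t_0-2)}{T^2}\mathcal E_0+\frac2{\mu^2T}\sum_t\mathbb E\Big[\|\mathbf e_t\|^2+\frac2T\zeta_t\Big].
$$

Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** Write $\nabla_t=\nabla F(\mathbf w_t)$. By smoothness, Lemma 2 and $\eta L\le1$,

$$
\begin{aligned}
\mathbb E[F(\mathbf w_{t+1})|\mathcal G_t]&\le F(\mathbf w_t)-\eta\nabla_t^\top(\nabla_t+\mathbf e_t)+\frac\eta2\|\nabla_t+\mathbf e_t\|^2+\frac{\eta^2L}2\zeta_t\\
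&=F(\mathbf w_t)-\frac\eta2\|\nabla_t\|^2+\frac\eta2\big(\|\mathbf e_t\|^2+\eta L\zeta_t\big).
\end{aligned}
$$

Take expectations, sum over $t$, and apply Lemma 3. ∎

**Proof of Theorem 3.** Let $\hat{\mathbf g}=-\mu\hat{\mathbf w}$. We may assume that $\mathbb E\|\hat{\mathbf g}\|^2<\infty$.

*Extracting the participation levels.* Work in the Hilbert space of random vectors with inner product $\mathbb E[\mathbf a^\top\mathbf b]$. Projecting $\hat{\mathbf g}$ onto the span of $\mathbf g_1,\dots,\mathbf g_N$ gives deterministic coefficients $p_m$ such that

$$
\hat{\mathbf g}=\sum_mp_m\mathbf g_m+\boldsymbol\nu,\qquad\mathbb E[\boldsymbol\nu^\top\mathbf g_m]=0\quad\forall m.
$$

With $V=\mathbb E\|\boldsymbol\nu\|^2$, it follows that

$$
\mu^2\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2=\Big\|\sum_m(p_m-1/N)\mathbf g^\circ_m\Big\|^2+V.
$$

*Bounding $V$.* Fix a nonempty $\mathcal S$ with $\delta=\delta_{\mathcal S}(\mathbf p)>0$. There are deterministic coefficients $\kappa_m$ such that

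$$
\sum_{m\in\mathcal S}p_m\mathbf g_m=\sum_{m\notin\mathcal S}\kappa_m\mathbf g_m+\delta\mathbf x,
$$

where $\mathbf x$ is a unit vector orthogonal to every vector in $\mathbf g_{\mathcal S^c}=(\mathbf g_m)_{m\notin\mathcal S}$. Since $\mathbf x$ is a fixed linear combination of the $\mathbf g_m$, we have $\mathbb E[\boldsymbol\nu^\top\mathbf x]=0$.

By rotation invariance, given $(\mathbf g_{\mathcal S^c},\Omega)$, the vector $\mathbf x$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-N+1$.

The vector

$$
\hat{\mathbf g}-\sum_{m\notin\mathcal S}(p_m+\kappa_m)\mathbf g_m=\delta\mathbf x+\boldsymbol\nu
$$

is a function of $(Y,\Omega,\mathbf g_{\mathcal S^c})$. After multiplication by $\delta/(\delta^2+V)$, it estimates $\mathbf x$ with mean-square error $V/(\delta^2+V)$.

The best estimator from the same variables is the posterior mean $\hat{\mathbf x}$, whose error is $\mathbb E[1-\|\hat{\mathbf x}\|^2]$. Apply Lemma 5 to the posterior law, then Jensen's inequality, then data processing and Lemma 4:

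$$
\frac V{\delta^2+V}\ge\exp\Big(-\frac{2I(\mathbf x;Y\,|\,\mathbf g_{\mathcal S^c},\Omega)}{d'-1}\Big)\ge\exp\Big(-\frac{4s(\mathcal S)^2}{d-N}\Big).
$$

Solving for $V$ proves the claim. ∎

**Proof of Corollary 1.** The answer $\hat{\mathbf w}=\mathbf 0$ attains $G^2$, so we may assume $R\le G^2$. Let $\mathbf p$ be the vector that Theorem 3 assigns to the given protocol. Put $\varrho=R/\delta^2$. The eigenvalue condition gives

$$
\delta^2\sum_m(p_m-1/N)^2\le b^2(\mathbf p)\le R,\qquad\delta_{\{m\}}(\mathbf p)\ge\delta|p_m|.
$$

*Bounding the levels.* If $s_m^2\le d/8$, then $4s_m^2/(d-N)\le8s_m^2/d\le1$. Since $e^x-1\le2x$ on $[0,1]$, Theorem 3 yields

$$
(p_m-1/N)^2+\frac{d\,p_m^2}{16s_m^2}\le\varrho.
$$

For $m=1$, this implies $\varrho\ge(p_1-1/N)^2+p_1^2/2\ge1/(3N^2)$.

If instead $s_m^2>d/8$, then $d\,p_m^2/s_m^2\le8p_m^2\le16\varrho+16/N^2\le64\varrho$.

Thus $p_m^2\le64\varrho s_m^2/d$ for every $m$. We also have $|p_m|\le2G/\delta$ and $\|\mathbf p\|^2/T\le2\varrho+2/(NT)\le8\varrho$.

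*Choosing the parameters.* Take

$$
\alpha^2=\frac{dN_0}{128eG^2\varrho T},\qquad Q=B=\frac{2NG}\delta.
$$

By (1) and (2), $(p_m^{\max})^2=64\varrho s_m^2/d$, so $\mathbf p\in\mathcal P$. Lemma 1 then gives

$$
\Psi(2/T)\le R+(16+256e)G^2\varrho\le CG^2R/\delta^2.
$$

Take $k$ and $\sigma$ as in Remark 1, and $\varepsilon=\min\{1/2,d^{-1/3}\}$. Then $\sigma=O(d^{-1/2})$ and $\Delta=O(d^{-1/3})$. Apply Theorem 1 with $L=\mu$, for which the initialization error vanishes. ∎

**Proof of Theorem 4.**

*Achievability.* Let $k$ attain the minimum in (8), and put $\bar\Delta=\Delta^*+Q/N$. Choose $\alpha$ so that $p^{\max}_{N/2+1}=Q/N$. Set

$$
\mathbf w_0=\mathbf 0,\qquad B=1,\qquad\varepsilon=1/2,\qquad\sigma=\bar\Delta/\sqrt{\ln Q}.
$$

The ratio $p_m^{\max}/s_m$ does not depend on $m$, so it is at most $Q/(N\sqrt d)$. Since $\ln Q\le d$,

$$
\frac{c_m+q_m}{s_m}\le\frac Q{N\sqrt d}+\frac1{Ns_{k+1}}\le\sigma.
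$$

Moreover, $\sqrt{\ell/\varepsilon}\le2\sqrt{\ln Q}$. Hence (3) holds once $M\ge18Q\ln Q/\bar\Delta$, and (7) gives $\Delta\le3\bar\Delta$.

The covering vector $\mathbf p$ lies in $\mathcal P$. It satisfies $b^2(\mathbf p)\le G^2Q/N$ and $\|\mathbf p\|^2\le Q/N$. By Lemma 1 and (2),

$$
\zeta(\mathbf p)\le\frac{G^2Q}N+2eG^2\Big(\frac QN\Big)^2\frac{Td}{s^2_{N/2+1}}.
$$

Therefore $\Psi(2/T)\le14G^2Q/N$. Finally, $\|\mathbf w^*\|\le G/\mu$, so the initialization error is at most $G^2/(\mu^2N)$. Theorem 1 proves part 1.

*Converse.* Now let $k=\lfloor N\sqrt{\Delta^*}/4\rfloor$. The choice $N/2$ in (8) shows that $\Delta^*\le1$, so $k\le N/4$. The hypothesis $\Delta^*\ge16Q/N$ gives

$$
k\ge N\sqrt{\Delta^*}/8\ge\sqrt{NQ}/2.
$$

Using the index $k-1$ in (8), we find

$$
\frac{\sqrt{\ln Q}}{Ns_k}\ge\Delta^*-\Big(\frac kN\Big)^2\ge15\Big(\frac kN\Big)^2.
$$

By Lemma 4, the information conveyed by the $k$ weakest devices is at most

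$$
2k^2s_k^2\le\frac{2N^2\ln Q}{225k^2}\le\frac{N^2\ln Q}{96k^2}.
$$

Lemma 6 now gives $\mathcal R^*\ge k^2/(4N^2)\ge\Delta^*/256$. ∎

## Appendix B: Auxiliary results

**Proof of Lemma 1.** For $p\ge0$, let $x=2\gamma_m(p)^2G^2/(\Lambda_mE_p)\in[0,1]$. The definition of $\gamma_m$ reads

$$
xe^{-x}=e^{-1}(p/p_m^{\max})^2,
$$

and $v_m(p)=G^2p^2(e^{x/2}-1)\le G^2p^2$.

The map $x\mapsto xe^{-x}$ is increasing and concave on $[0,1]$, so its inverse is increasing and convex. Hence $x$ is a continuous, increasing, convex function of $p$, and so is $e^{x/2}-1$. A product of nonnegative increasing convex functions has the same three properties. Its even extension is convex. ∎

**Proof of Lemma 2.** The transmission threshold enforces the budget $E_p$. The vector $\boldsymbol\xi_i$ is independent of the fading and of everything that precedes probe $i$. Given the fading, the expected probe energy of an active device in one round is therefore at most

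$$
\frac{nN_0(c_m+q_m)^2H^2}{\tau^2\varepsilon\Lambda_m}=\frac{N_0(c_m+q_m)^2}{T\sigma^2\Lambda_m}\le\frac{N_0s_m^2}{T\Lambda_m}=E_c.
$$

The coefficient $h_{m,t}$ enters (4) and (5) only through $\chi_{m,t}$. Thus $\bar{\mathbf p}_t$ is $\mathcal G_t$-measurable.

The exponential distribution is memoryless. Given $\mathcal G_t$, the excesses $|h_{m,t}|^2-\varepsilon\Lambda_m$ of the active devices are therefore independent exponentials with means $\Lambda_m$. So the active devices transmit independently, with probabilities $\beta_m(\bar p_{m,t})$.

The contribution of device $m$ to $\hat{\mathbf g}_t$ then has conditional mean $\bar p_{m,t}\mathbf a_{m,t}$ and conditional variance at most $e^{2\varepsilon}v_m(\bar p_{m,t})$. The receiver noise adds at most $e^{2\varepsilon}dN_0/\alpha^2$. ∎

**Proof of Lemma 3.** Fix $\mathbf p\in\mathcal P$ and put $o_m^\pm=\max\{\pm p_m,0\}$. Define

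$$
\mathbf r_t^\circ=\sum_m(p_m-q_m)\mathbf a_{m,t},\qquad V^\circ=\sum_mv_m(p_m)=\sum_{m,\pm}v_m(o^\pm_m),
$$

$$
\Phi_i=\sum_{m,\pm}\mathsf D(o_m^\pm,p^\pm_{m,i}),\qquad W_i=\sum_{m,\pm}p^\pm_{m,i},\qquad V_i=\sum_{m,\pm}v_m(p^\pm_{m,i}).
$$

We have $W_i\le2Q$, $W_0\le1$ and $V_0\le G^2/2$. Since $o_m^\pm/p^\pm_{m,0}\le2Q$, we also have $\Phi_0\le B\ln(2Q)+1\le B\ell$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2=B\sigma\sqrt{\ell/\varepsilon}$.

*Bounding one coordinate.* Drop the indices. Let $p$ be the current value, $p'$ the minimizer in (5), and $\varphi(x)=\frac\omega2v_m(x)+\rho x$. The minimizer is positive, because $\mathsf D(\cdot,\tilde p)$ has slope $-\infty$ at zero while $\varphi(x)=O(x)$.

First-order optimality in the direction of $o$, together with convexity of $\varphi$, gives

$$
(o-p')\ln(p'/\tilde p)+\lambda\big(\varphi(o)-\varphi(p')\big)\ge0.
$$

The first term equals $\mathsf D(o,\tilde p)-\mathsf D(o,p')-\mathsf D(p',\tilde p)$. Hence

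$$
\mathsf D(o,p')\le\mathsf D(o,\tilde p)+\lambda\big(\varphi(o)-\varphi(p')\big).\tag{9}
$$

Next, $\ln(1+\theta+\theta^2/2)\ge\theta-\theta^2/2$ for every real $\theta$. For $\theta\le0$, this follows from $1+\theta+\theta^2/2\ge e^\theta$. For $\theta\ge0$, it follows from $\ln(1+\theta)\ge\theta-\theta^2/2$. Therefore

$$
\mathsf D(o,\tilde p)-\mathsf D(o,p)\le(p-o)\theta+\tfrac12(p+o)\theta^2.\tag{10}
$$

*Bounding one probe.* Condition on everything that precedes probe $i$, including the indicators of its round $t$. By (4) and the Gaussian fourth-moment formula,

$$
\mathbb E\,\theta_m^\pm=\mp\lambda\,\mathbf r_i^\top\mathbf a_{m,t},\qquad\mathbb E(\theta^\pm_m)^2\le\lambda^2H^2\big(3\|\mathbf r_i\|^2+\tau^2\big).
$$

Sum (10) over devices and signs. The linear terms have conditional mean

$$
-\lambda\,\mathbf r_i^\top(\mathbf r_i-\mathbf r^\circ_t)\le-\frac\lambda2\big(\|\mathbf r_i\|^2-\|\mathbf r_t^\circ\|^2\big).
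$$

For the quadratic terms, use $W_i+B\le3Q$ and $9\lambda H^2Q\le\varepsilon$, which follows from (3). Their conditional mean is at most

$$
\frac{\lambda^2H^2}2\big(3\|\mathbf r_i\|^2+\tau^2\big)(W_i+B)\le\frac{\lambda\varepsilon}2\|\mathbf r_i\|^2+\lambda\rho(W_i+B).
$$

Adding (9) and taking total expectations gives

$$
\frac2\lambda\mathbb E[\Phi_{i+1}-\Phi_i]\le\mathbb E\Big[\|\mathbf r^\circ_t\|^2-(1-\varepsilon)\|\mathbf r_i\|^2+\omega(V^\circ-V_{i+1})+2\rho(2B+W_i-W_{i+1})\Big].
$$

*Summing over probes.* The terms in $\Phi$ and $W$ telescope. Also, $\sum_iV_i\le V_0+\sum_iV_{i+1}$. Thus

$$
\frac1M\sum_{i=0}^{M-1}\mathbb E\big[(1-\varepsilon)\|\mathbf r_i\|^2+\omega V_i\big]\le\frac1T\sum_t\mathbb E\|\mathbf r_t^\circ\|^2+\omega V^\circ+\frac{2B\ell}{\lambda M}+6\rho B+\frac{G^2}M.
$$

Here $2B\ell/(\lambda M)=2H^2\Delta_2$ and $6\rho B=3H^2\Delta_2$, while (3) gives $1/M\le\Delta_2/9$. Since $H^2\le eG^2$, the last three terms total at most $14G^2\Delta_2$.

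Let $\bar{\mathbf r}_t$ be the average of $\mathbf r_i$ over round $t$. By Lemma 1, $v_m(p^+-p^-)\le v_m(p^+)+v_m(p^-)$. Apply Jensen's inequality within each round, and use $e^{2\varepsilon}(1-\varepsilon)\ge1$ for $\varepsilon\le1/2$. This yields

$$
\frac1T\sum_t\mathbb E\big[\|\bar{\mathbf r}_t\|^2+\omega\zeta_t\big]\le e^{2\varepsilon}\Big(\frac1T\sum_t\mathbb E\|\mathbf r_t^\circ\|^2+\omega\zeta(\mathbf p)+14G^2\Delta_2\Big).\tag{11}
$$

*Bounding the effect of fades and unrepresented devices.* We can write $\mathbf e_t=\bar{\mathbf r}_t+\boldsymbol\pi_t$ and $\mathbf r_t^\circ=\sum_m(p_m-\frac1N)\mathbf g_{m,t}+\boldsymbol\pi_t^\circ$, where

$$
\boldsymbol\pi_t=\sum_mq_m(\mathbf a_{m,t}-\mathbf g_{m,t})-\frac1N\sum_{m\le k}\mathbf g_{m,t},
$$

$$
\boldsymbol\pi^\circ_t=\sum_m(p_m-q_m)(\mathbf a_{m,t}-\mathbf g_{m,t})+\frac1N\sum_{m\le k}\mathbf g_{m,t}.
$$

Given $\mathbf w_t$, the vectors $\mathbf a_{m,t}-\mathbf g_{m,t}$ are independent and centered. Their second moments are at most $(e^\varepsilon-1)G^2\le1.3\,\varepsilon G^2$. Since $\|\mathbf q\|^2\le1/N$ and $\|\mathbf p-\mathbf q\|^2\le4BQ/N$,

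$$
\mathbb E\|\boldsymbol\pi_t\|^2\le G^2\Delta_1,\qquad\mathbb E\|\boldsymbol\pi^\circ_t\|^2\le3G^2\Delta_1.
$$

Minkowski's inequality, applied on both sides of (11), now gives

$$
\Big(\frac1T\sum_t\mathbb E[\|\mathbf e_t\|^2+\omega\zeta_t]\Big)^{1/2}\le e^\varepsilon\sqrt{b^2(\mathbf p)+\omega\zeta(\mathbf p)}+G\Big((1+\sqrt{3e})\sqrt{\Delta_1}+\sqrt{14e\,\Delta_2}\Big).
$$

Because $(1+\sqrt{3e})^2+14e<64$, the last term is at most $8G\sqrt\Delta$. Minimizing over $\mathbf p$ finishes the proof. ∎

The next lemma is the standard cut-set bound, written for our class of protocols.

**Lemma 4.** *Let the instance be random and independent of $\Omega$ and of the noise. For every protocol and every $\mathcal S\subseteq[N]$,*

$$
I(f_{\mathcal S};Y\,|\,f_{\mathcal S^c},\Omega)\le2s(\mathcal S)^2.
$$

*If at most one device transmits in each channel use, the bound improves to $2\sum_{m\in\mathcal S}s_m^2$.*

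*Proof.* Given $(f_{\mathcal S^c},\Omega)$, let $P_0$ be the law of $Y$ when the devices in $\mathcal S$ stay silent and the others follow the protocol. This law does not depend on $f_{\mathcal S}$. The mutual information is therefore at most $\mathbb E\,\mathrm{KL}(P_{Y|f,\Omega}\|P_0)$.

Let $\mathbf x_{m,t}$ collect the inputs of device $m$ in round $t$. By the chain rule and Minkowski's inequality, the expected divergence satisfies

$$
\frac1{N_0}\sum_t\mathbb E\Big\|\sum_{m\in\mathcal S}h_{m,t}\mathbf x_{m,t}\Big\|^2\le\bigg(\sum_{m\in\mathcal S}\Big(\frac1{N_0}\sum_t\mathbb E\big[|h_{m,t}|^2\|\mathbf x_{m,t}\|^2\big]\Big)^{1/2}\bigg)^2.
$$

Conditioning on the fading shows that each expression under a square root is at most $2T\Lambda_mE/N_0=2s_m^2$. With one transmitter per channel use, the left side has no cross terms. ∎

**Lemma 5.** *Let $P_0$ be the uniform law on the unit sphere of $\mathbb R^{d'}$, where $d'\ge2$. If a law $P$ on this sphere has a mean of norm $r$, then*

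$$
1-r^2\ge\exp\Big(-\frac{2\,\mathrm{KL}(P\|P_0)}{d'-1}\Big).
$$

*Proof.* If $r=1$, then $P$ is a point mass and the claim is trivial. Otherwise, align the mean with the first axis and let $\psi(\theta)=\ln\mathbb E_{P_0}e^{\theta x_1}$. The tilted mean $\psi'(\theta)=\mathbb E_\theta x_1$ increases continuously from $0$ to $1$ on $[0,\infty)$.

Under $P_0$, the coordinate $x_1$ has density proportional to $(1-x^2)^{(d'-3)/2}$. Integrating the derivative of $e^{\theta x}(1-x^2)^{(d'-1)/2}$ over $[-1,1]$ gives

$$
(d'-1)\psi'(\theta)=\theta\,\mathbb E_\theta[1-x_1^2]\le\theta\big(1-\psi'(\theta)^2\big).
$$

Thus $(\psi')^{-1}(x)\ge(d'-1)x/(1-x^2)$. By the Donsker–Varadhan inequality,

$$
\mathrm{KL}(P\|P_0)\ge\sup_{\theta\ge0}\,[\theta r-\psi(\theta)]=\int_0^r(\psi')^{-1}(x)\,dx\ge-\frac{d'-1}2\ln(1-r^2).\qquad∎
$$

**Lemma 6.** *Let $17\le Q\le N\le d$, and let $k$ be an integer with $\sqrt{NQ}/2\le k\le N/2$. There is a random linear instance in $\mathcal C(Q)$, in which only $f_1,\dots,f_k$ are random, with the following property. If a protocol satisfies*

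$$
I(f_{[k]};Y|\Omega)\le\frac{N^2\ln Q}{96k^2},
$$

*then $\mu^2\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\ge G^2k^2/(4N^2)$.*

*Proof.* Set $j=\lfloor N^2/(4k^2)\rfloor$ and $J=\lfloor(Q-1)/4\rfloor\ge4$. The hypotheses give

$$
j\ge\frac{N^2}{8k^2},\qquad k\sqrt j\le\frac N2,\qquad jJ\le\frac N4,\qquad\ln J\ge\frac{\ln Q}3.
$$

*The instance.* Take orthonormal vectors $\mathbf u_{i,l}$ for $i\in[j]$ and $l\in[J]$. Form $jJ$ disjoint groups of strong devices, each of size $n_0=\lfloor N/(4jJ)\rfloor\ge N/(8jJ)$. Every device in group $(i,l)$ holds $G\mathbf u_{i,l}$.

Draw $A_1,\dots,A_j$ independently and uniformly from $[J]$. Each of the $k$ weakest devices holds $(G/\sqrt j)\sum_i\mathbf u_{i,A_i}$. All remaining devices hold zero, and at least $N/4$ of them are strong.

*Coverage.* Give each device in group $(i,l)$ the level

$$
\frac1N+\mathbb 1\{l=A_i\}\frac{k}{N\sqrt j\,n_0}\le\frac{1+4J}N\le\frac QN.
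$$

These levels reproduce $\bar{\mathbf g}$ exactly. Their sum is at most $1/4+k\sqrt j/N\le3/4$. Spread the remaining mass evenly over the strong devices that hold zero, each of which receives at most $4/N$. Every realization therefore lies in $\mathcal C(Q)$.

*Bounding the error.* Up to a known shift,

$$
\bar{\mathbf g}=\frac{Gk}{N\sqrt j}\sum_i\mathbf u_{i,A_i},
$$

and the summands lie in mutually orthogonal subspaces. Let $P_i$ be the largest probability of guessing $A_i$ from $(Y,\Omega)$. The minimum mean-square error in estimating $\mathbf u_{i,A_i}$ is

$$
1-\mathbb E\sum_l\mathbb P(A_i=l\,|\,Y,\Omega)^2\ge1-P_i.
$$

Fano's inequality gives $P_i\le(I(A_i;Y|\Omega)+\ln2)/\ln J$. Since the $A_i$ are independent,

$$
\sum_iI(A_i;Y|\Omega)\le I(f_{[k]};Y|\Omega)\le\frac{j\ln J}4.
$$

The average of the $P_i$ is thus at most $1/4+1/2$. Consequently,

$$
\mu^2\,\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\frac{G^2k^2}{N^2j}\sum_i(1-P_i)\ge\frac{G^2k^2}{4N^2}.\qquad∎
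$$
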